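# ON THE VALUE OF THE SECOND SUPPORT IN THE OPTIMAL DESIGN OF RECTANGULAR BEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether clamping a beam at both ends, rather than at one, saves material. The beams are Euler-Bernoulli beams of constant width and variable depth, under downward loads.

For a concentrated load, with self-weight neglected, every fixed beam can be replaced by a cantilever running from the nearer wall to the load. The replacement does not increase the weight, the slope bound, or the maximum normal stress, shear stress or deflection. The bounds on the depth are doubled. For a concentrated load at midspan it follows that the nonconvex fixed beam problem, if feasible, has a unique global minimizer, which is obtained from a convex problem.

For an arbitrary downward load, with self-weight included and only the normal stress constrained, every fixed beam is heavier than a single cantilever of half the length that carries the whole load folded about midspan. The inequality behind this result fails for circular cross sections and for beams of variable width.

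**Key Words:** optimal design, fixed beam, cantilever, global optimality, slope constraint, integral inequalities.

**AMS subject classification.** primary 49Q10; secondary 74P05, 26D15

## 1. INTRODUCTION

The minimum weight design of beams has been studied since Galileo (see [1, 6, 11] and the references there). When the beam is statically indeterminate, the reactions at the supports depend on the design. The design problem is then usually nonconvex, and optimality conditions do not identify its global minimizers.

Kirjner Neto and Polak [9] considered rectangular beams of constant width, with bounds on the depth and on its slope, and with continuum constraints on the normal stress, the shear stress and the deflection. They constructed consistent approximations to a cantilever problem $\mathbf P_c$ and to a fixed beam problem $\mathbf P_f$, and gave an algorithm whose accumulation points are stationary. In their formulation the two problems differ only by an affine term in the bending moment, contributed by the second support. It is natural to ask how much weight this term saves.

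The textbook formulas for uniform beams give a hint. Take a fixed beam of length $L$ and depth $h$ loaded at midspan, and a cantilever of length $L/2$ and depth $2h$ with the same load at its tip. They have the same weight, the same maximum stresses and the same maximum deflection. Once the depth may vary, however, the designer of a fixed beam can also move its inflection points and redistribute the load between the walls. We show that, in two settings, this freedom gains nothing.

Earlier work provides several kinds of results. Global optima are classical when the weight per unit length is proportional to the bending strength, which leads to convex problems [5, 7]. Optimality criteria for indeterminate elastic beams are developed in [8, 11], for designs with vanishing sections in [10], and for plastic design with a slope bound in [12]. The closest of these to our problem is [8], which treats the same stress and deflection constraints. Global optimality of individual discretized compliance problems can be certified numerically by moment relaxations [14]. We know of no earlier comparison of all fixed beam designs with cantilevers, and of no earlier determination of the global minimizer of $\mathbf P_f$ for arbitrary values of its bounds.

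Our first result concerns a concentrated load without self-weight. We construct a positive linear operator, depending only on the inflection points, that turns the fixed beam into a cantilever attached to the nearer wall. It doubles the depth bounds, preserves the slope bound, and does not increase the weight, either maximum stress, or the maximum deflection (Theorem 3.2). Preserving the slope bound is the delicate point, and for this we use the Bernstein-Durrmeyer operators [3, 4]. For a load at midspan, the familiar candidate made of four congruent cantilevers is then the unique global minimizer (Theorem 3.3).

Our second result rests on the inequality

$$\int_0^1\sqrt{M(u)+M(-u)-2M(0)}\,du\;\le\;\int_{-1}^1\sqrt{|M(x)|}\,dx, \tag{1.1}$$

which we prove, with its cases of equality, for every continuous convex function $M$. It leads to a folding theorem for arbitrary downward loads, with self-weight included (Theorem 4.2). That theorem concerns only the normal stress, and places no bounds on the depth or slope of the cantilever. For bounded loads on one half of the span we also compare $\mathbf P_f$ and $\mathbf P_c$ directly. If there is no self-weight and no deflection constraint, and the other upper bounds are large enough, their minimizers have the same limit as the minimum depth tends to zero (Theorem 4.3).

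All comparisons are made within the model of [9], which ignores lateral buckling and the cost of the supports.

Section 2 states the problems. Section 3 deals with concentrated loads and Section 4 with distributed loads. Section 5 contains examples, and Section 6 our conclusions. Two elementary inequalities are proved in the Appendix.

## 2. THE DESIGN PROBLEMS

The beam occupies an interval $[-\ell,1]$, $\ell\ge0$, and is clamped at $x=1$. At $x=-\ell$ a cantilever is free and a fixed beam is clamped. Given $0<\alpha<\beta$ and $\gamma\ge0$, the admissible depth functions form the compact set

$$H_{ad}\triangleq\{h\in C[-\ell,1]\mid \alpha\le h\le\beta,\ \operatorname{Lip}h\le\gamma\}. \tag{2.1}$$

Loads are positive downward. The total load is $m+Kh$, where $K\ge0$ accounts for self-weight. The external load $m$ is a nonzero finite nonnegative measure with no mass at a clamped end. In [9] $m$ has a bounded density, whereas we also allow concentrated loads $P\delta_z$.

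For a measure or density $\mu$, let $(I\mu)(x)\triangleq\int(x-z)_+\,\mu(dz)$. The bending moments of the cantilever and of the fixed beam are

$$M_c=I(m+Kh),\qquad M_f=M_c-g(h), \tag{2.2a}$$

where $g(h)$ is the unique affine function such that

$$\int_{-\ell}^1\frac{M_f\,p}{h^3}\,dx=0\quad\text{for every affine }p. \tag{2.2b}$$

This is equation (4.1c) of [9]. The function $g(h)$ depends continuously on $h$.

We omit constant factors that are common to the two beams. The deflection then solves $y''=M/h^3$, $y(1)=y'(1)=0$, and (2.2b) says that for the fixed beam $y$ and $y'$ also vanish at $-\ell$. The weight, maximum normal stress, maximum shear stress and maximum deflection are

$$f(h)\triangleq\int h,\quad \sigma(h)\triangleq\max\frac{|M|}{h^2},\quad \tau(h)\triangleq\operatorname{ess\,sup}\frac{|M'|}{h},\quad Y(h)\triangleq\max|y|. \tag{2.2c}$$

Subscripts $c$ and $f$ indicate which moment is used. Given $r_1,r_2,r_3\in(0,\infty]$, the problems $\mathbf P_c$ and $\mathbf P_f$ are

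$$\min\{f(h)\mid h\in H_{ad},\ \sigma(h)\le r_1,\ \tau(h)\le r_2,\ Y(h)\le r_3\}. \tag{2.3}$$

**Lemma 2.1.** For every positive continuous $h$, the moment $M_f$ has exactly two zeros, both in $(-\ell,1)$. It is negative between them and positive outside.

*Proof.* The function $M_f$ is convex and not identically zero. Unless it takes a negative value between two positive values, there is a nonzero affine $p$ with $pM_f\ge0$, which contradicts (2.2b). The rest follows from convexity. $\square$

Define

$$G(s)\triangleq s^{3/2}+(1-s)^{3/2},\qquad \theta(\varepsilon)\triangleq1-\frac{\varepsilon}{4}-\frac{\varepsilon^2}{11},\qquad s,\varepsilon\in[0,1], \tag{2.4a}$$

$$\varepsilon(s,t)\triangleq\frac{(1-2s)^2+(1-2t)^2}{1+(1-2t)^2}\in[0,1],\qquad s,t\in[0,1], \tag{2.4b}$$

$$Z(s)\triangleq\begin{cases}(1-s)^{5/2}+\frac52s^{3/2}-s^{5/2},&0\le s\le1,\\[2pt] \frac32s^{3/2},&s\ge1.\end{cases} \tag{2.4c}$$

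The next lemma is proved in the Appendix.

**Lemma 2.2.** Let $a,b,s,t>0$ satisfy $as=bt$.

(a) If $s\le t\le1$, then

$$\sqrt a\,G(s)+\theta(\varepsilon(s,t))\sqrt b\,G(t)\ge\sqrt{a+b}, \tag{2.5a}$$

with equality only for $s=t=1/2$.

(b) For all such $a,b,s,t$,

$$\sqrt a\,Z(s)+\sqrt b\,Z(t)\ge\sqrt{a+b}. \tag{2.5b}$$

Since $\theta\le1$, part (a) remains true without the factor $\theta$, and then the order of $s,t\in(0,1]$ is immaterial.

For a function $\varphi$ on $[-1,1]$ and $u\in[0,1]$, we write $\varphi_R(u)\triangleq\varphi(u)$, $\varphi_L(u)\triangleq\varphi(-u)$ and $\hat\varphi\triangleq\varphi_R+\varphi_L$.

## 3. A CONCENTRATED LOAD

In this section $K=0$ and $m=P\delta_0$. The fixed beam occupies $[-\ell,1]$ with $\ell\ge1$, so that $x=1$ is the nearer wall. We compare it with cantilevers $k$ on $[0,1]$ loaded at the tip, for which

$$\sigma_c(k)=\max_u\frac{Pu}{k(u)^2},\qquad \tau_c(k)=\max_u\frac{P}{k(u)},\qquad Y_c(k)=P\int_0^1\frac{u^2}{k(u)^3}\,du. \tag{3.1a}$$

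For the fixed beam, two integrations by parts give

$$\frac1P\int_{-\ell}^1\frac{M_f^2}{h^3}\,dx=y(0)\le Y_f(h). \tag{3.1b}$$

We will cut the fixed beam at the load and at the zeros of $M_f$, stretch the pieces to unit length without changing their areas, and stack them. This can increase the slope. The following operators reduce the slope at a controlled cost in strength.

**Lemma 3.1.** For every $\varepsilon\in[0,1]$ there is a positive linear operator $D_\varepsilon$ on $C[0,1]$ that preserves constants and integrals and satisfies

$$\operatorname{Lip}(D_\varepsilon\varphi)\le(1-\varepsilon)\operatorname{Lip}\varphi,\qquad (D_\varepsilon\sqrt{\cdot}\,)(u)\ge\theta(\varepsilon)\sqrt u. \tag{3.2}$$

*Proof.* Let $D_0$ be the identity. For $n\ge0$, let $b_{n,j}(u)\triangleq\binom nj u^j(1-u)^{n-j}$, and consider the Bernstein-Durrmeyer operator

$$B_n\varphi\triangleq\sum_{j=0}^n c_j\,b_{n,j},\qquad c_j\triangleq(n+1)\int_0^1b_{n,j}\,\varphi. \tag{3.3a}$$

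It is positive and preserves constants and integrals, and

$$(B_n\varphi)'=n\sum_{j=1}^{n}(c_j-c_{j-1})\,b_{n-1,j-1}. \tag{3.3b}$$

Let $U_0\le\dots\le U_n$ be the order statistics of $n+1$ independent uniform variables on $[0,1]$. Then $c_j=\mathbb E\varphi(U_j)$ and $\mathbb E(U_j-U_{j-1})=1/(n+2)$. Hence $\operatorname{Lip}B_n\varphi\le(1-\varepsilon_n)\operatorname{Lip}\varphi$, where $\varepsilon_n\triangleq2/(n+2)$.

For $\varphi(u)=\sqrt u$, the beta integrals give $c_j-c_{j-1}=c_j/(2j+1)$ and $c_n=1-1/(2n+3)$. By (3.3b),

$$u\,(B_n\varphi)'=\sum_{j=1}^n\frac{j}{2j+1}\,c_j\,b_{n,j}\le\tfrac12B_n\varphi. \tag{3.3c}$$

Thus $B_n\varphi(u)/\sqrt u$ is nonincreasing, and so it is at least

$$c_n=1-\frac{\varepsilon_n}{4-\varepsilon_n}\ge1-\frac{\varepsilon_n}4-\frac{\varepsilon_n^2}{12}. \tag{3.3d}$$

Any $\varepsilon\in(0,1]$ has the form $\lambda\varepsilon_n+(1-\lambda)\varepsilon_{n+1}$ with $\lambda\in[0,1]$. Set $D_\varepsilon\triangleq\lambda B_n+(1-\lambda)B_{n+1}$. Since $\varepsilon_n/\varepsilon_{n+1}\le3/2$,

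$$\lambda\varepsilon_n^2+(1-\lambda)\varepsilon_{n+1}^2=(\varepsilon_n+\varepsilon_{n+1})\varepsilon-\varepsilon_n\varepsilon_{n+1}\le\frac{(\varepsilon_n+\varepsilon_{n+1})^2}{4\varepsilon_n\varepsilon_{n+1}}\,\varepsilon^2\le\frac{25}{24}\,\varepsilon^2 .$$

As $25/288<1/11$, (3.2) follows. $\square$

**Theorem 3.2.** Let $K=0$, $m=P\delta_0$ and $\ell\ge1$. For every $h\in H_{ad}$ there is a $k\in C[0,1]$ such that

$$2\alpha\le k\le2\beta,\qquad \operatorname{Lip}k\le\gamma,\qquad \int_0^1k=\int_{-1}^1h\le f(h), \tag{3.4a}$$

$$\sigma_c(k)\le\sigma_f(h),\qquad \tau_c(k)\le\tau_f(h),\qquad Y_c(k)\le Y_f(h). \tag{3.4b}$$

The first and third inequalities in (3.4b) are strict unless the zeros of $M_f$ are $\pm1/2$.

*Proof.* The moment $M_f$ is affine on each side of $0$. By Lemma 2.1, $M_f(0)=-c<0$, and its zeros are $-t'$ and $s$, with $t'>0$ and $0<s<1$. The jump of $M_f'$ at $0$ is $P=c/s+c/t'$. Let $t\triangleq\min\{t',1\}$, $a\triangleq c/s$ and $b\triangleq c/t$. Then $a+b\ge P$, and

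$$|M_f(u)|=a|u-s|,\qquad |M_f(-u)|\ge b|u-t|,\qquad u\in[0,1]. \tag{3.5a}$$

For $\varphi\in C[0,1]$ define

$$(R_s\varphi)(u)\triangleq s\,\varphi(s-su)+(1-s)\,\varphi\big(s+(1-s)u\big). \tag{3.5b}$$

The operator $R_s$ is positive and preserves constants and integrals. It multiplies Lipschitz constants by at most $s^2+(1-s)^2$, and it maps $\sqrt{|\cdot-s|}$ to $G(s)\sqrt{\cdot}$.

Suppose that $s\le t$. In the opposite case, interchange the roles of the two sides in what follows. With $\varepsilon=\varepsilon(s,t)$, set

$$T\varphi\triangleq R_s\varphi_R+D_\varepsilon R_t\varphi_L,\qquad k\triangleq Th. \tag{3.5c}$$

The operator $T$ is positive, $T1=2$, and $\int_0^1T\varphi=\int_{-1}^1\varphi$. By (2.4b),

$$s^2+(1-s)^2+(1-\varepsilon)\big(t^2+(1-t)^2\big)=1.$$

This proves (3.4a).

By (3.5a), Lemma 3.1 and Lemma 2.2(a),

$$\big(T\sqrt{|M_f|}\big)(u)\ge\big[\sqrt a\,G(s)+\theta(\varepsilon)\sqrt b\,G(t)\big]\sqrt u=\kappa\sqrt{Pu}, \tag{3.5d}$$

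where $\kappa\ge1$, and $\kappa>1$ unless $s=t'=1/2$. Applying $T$ to the inequality $h\ge\sqrt{|M_f|/\sigma_f(h)}$, we get $\sigma_c(k)\le\kappa^{-2}\sigma_f(h)$.

Next, $\tau_f(h)\,h_R\ge c/s$ and $\tau_f(h)\,h_L\ge c/t'$. Hence $\tau_f(h)\,k\ge P$, which is the second inequality in (3.4b).

Finally, Hölder's inequality for the positive functional $\varphi\mapsto(T\varphi)(u)$ gives

$$\kappa^4P^2u^2\le\big(T\sqrt{|M_f|}\big)^4\le T\big(M_f^2/h^3\big)\,k^3 .$$

Dividing by $Pk^3$, integrating, and using (3.1a,b), we get $Y_c(k)\le\kappa^{-4}Y_f(h)$. $\square$

The bound $2\beta$ cannot be lowered. For $\ell=1$ and $h\equiv\beta$ we have $\sigma_f(h)=P/(4\beta^2)$, which forces $k(1)\ge2\beta$.

Let $\mathbf Q$ denote the cantilever problem (2.3) on $[0,1]$ with tip load $P$, depth bounds $2\alpha,2\beta$, and the same $\gamma,r_1,r_2,r_3$ as in $\mathbf P_f$. By (3.1a), its stress constraints are pointwise lower bounds on $k$, and $Y_c$ is strictly convex. Thus $\mathbf Q$ is a convex problem.

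**Theorem 3.3.** Let $K=0$, $m=P\delta_0$ and $\ell=1$. Then $\mathbf P_f$ is feasible if and only if $\mathbf Q$ is feasible. In that case the two problems have the same optimal value, and they have unique global minimizers $h^*$ and $k^*$, related by

$$h^*(x)=\tfrac12\,k^*\big(\big|2|x|-1\big|\big). \tag{3.6}$$

*Proof.* Let $k$ be positive and continuous, and let $h(x)=\frac12k(|2|x|-1|)$. The function $M(x)=\frac P4(2|x|-1)$ satisfies (2.2b), because $M/h^3$ is even and its restriction to $[0,1]$ is odd about $1/2$. Hence $M_f=M$. The deflection is even, and $y'(x)=-\int_x^1M/h^3\le0$ on $[0,1]$, so $Y_f(h)=y(0)$.

A change of variables now shows that $h$ and $k$ have the same weight, Lipschitz constant, maximum stresses and maximum deflection. Together with Theorem 3.2, this proves the assertions about feasibility and optimal values. Minimizers exist by compactness, and (3.6) maps a minimizer of $\mathbf Q$ to a minimizer of $\mathbf P_f$.

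Let $C_0$ be the convex set defined by all the constraints of $\mathbf Q$ except the one on deflection. It contains its pointwise infimum $\underline k$. We claim:

> (∗) If $k_1,\dots,k_n\in C_0$, the mean of the $Y_c(k_i)$ is at most $r_3$, and the mean of the $k_i$ minimizes $\mathbf Q$, then the $k_i$ are equal.

If they were not, strict convexity would make the deflection constraint slack at their mean. The mean would then minimize the weight over $C_0$, and so equal $\underline k$. Since each $k_i\ge\underline k$, they would all be equal, a contradiction. In particular, $k^*$ is unique.

Now let $h$ minimize $\mathbf P_f$, so that $Th=k^*$. If the zeros of $M_f$ are $\pm1/2$, the four functions $2h(\pm(1\pm u)/2)$ belong to $C_0$ and have mean $k^*$. By (3.1b), their mean deflection is $y(0)\le r_3$. Hence (∗) gives $h=h^*$.

If the zeros are not $\pm1/2$, Theorem 3.2 shows that the normal stress and deflection constraints are both slack at $k^*$. By convexity, $k^*$ is then the constant $\max\{2\alpha,P/r_2\}$, and this number equals $f(h)$. If it is $2\alpha$, then $h\equiv\alpha$. Otherwise the bounds $h_R\ge c/(sr_2)$ and $h_L\ge c/(t'r_2)$ are equalities, and $h$ is constant by continuity. But a constant $h$ has zeros $\pm1/2$, by the first paragraph. So this case does not occur. $\square$

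## 4. DISTRIBUTED LOADS AND SELF-WEIGHT

In this section the fixed beam occupies $[-1,1]$. The *folded load* $\hat m$ is the image of $m$ under $x\mapsto|x|$. If $m$ is supported in $[0,1]$, then $\hat m=m$.

**Theorem 4.1.** Inequality (1.1) holds for every continuous convex $M$ on $[-1,1]$. Equality holds if and only if $M$ vanishes identically on $[-1,0]$ or on $[0,1]$, or $M$ is a positive multiple of $2|x|-1$.

*Proof.* The listed functions give equality by direct calculation. Let $w\triangleq\sqrt{|M|}$ and $F\triangleq\hat M-2M(0)\ge0$. We will construct a continuous $k\ge0$ with

$$F\le k^2,\qquad \int_0^1k\le\int_0^1\hat w. \tag{4.1}$$

*Case 1: $M(0)\ge0$.* Take $k\triangleq\hat w$, so that $F\le w_R^2+w_L^2\le k^2$. Equality in (1.1) forces $M(0)=0$, $M\ge0$ and $M(1)M(-1)=0$. By convexity, $M$ then vanishes on one half of the interval.

*Case 2: $M(0)=-c<0$.* Let $-t$ and $s$ be the endpoints of the interval $\{M<0\}$, so that $s,t\in(0,1]$. Put $a\triangleq c/s$ and $b\triangleq c/t$, and define

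$$M_0(u)\triangleq a(u-s),\qquad M_0(-u)\triangleq b(u-t),\qquad u\in[0,1]. \tag{4.2a}$$

By convexity, $M\le M_0\le0$ on $[-t,s]$, and $M\ge M_0\ge0$ elsewhere. Let

$$w_0\triangleq\sqrt{|M_0|},\quad e\triangleq(M-M_0)_+,\quad d\triangleq(M_0-M)_+,\quad k_0(u)\triangleq\sqrt{(a+b)u}.$$

Since $F-k_0^2=\hat e-\hat d$, we may define $k\ge0$ by

$$k^2\triangleq k_0^2+\hat e=F+\hat d. \tag{4.2b}$$

For $x=\pm u$ we have

$$\sqrt{k_0(u)^2+e(x)}-k_0(u)\le w(x)-w_0(x), \tag{4.2c}$$

with strict inequality if $e(x)>0$. Indeed, on $[-t,s]$ the left side is zero and the right side is nonnegative. Elsewhere the right side is $\sqrt{M_0+e}-\sqrt{M_0}$, and $0\le M_0(x)<k_0(u)^2$, so (4.2c) follows from the strict concavity of the square root.

The left side of (4.2c) is subadditive in $e$. Adding the inequalities for $x=u$ and $x=-u$ therefore gives

$$k\le\hat w-\hat w_0+k_0. \tag{4.2d}$$

By Lemma 2.2(a),

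$$\int_0^1(\hat w_0-k_0)=\tfrac23\big[\sqrt a\,G(s)+\sqrt b\,G(t)-\sqrt{a+b}\,\big]\ge0,$$

and (4.1) follows. Equality in (1.1) forces $d=e=0$ and $s=t=1/2$. $\square$

The cantilever just constructed can also carry its own weight.

**Theorem 4.2. (Folding)** Let $m$ be any downward load on $[-1,1]$ as in Section 2, let $K\ge0$, and let $h$ be positive and continuous. Then there is a continuous $k\ge0$ on $[0,1]$ such that

$$I(\hat m+Kk)\le\sigma_f(h)\,k^2\ \text{ on }[0,1],\qquad \int_0^1k<\int_{-1}^1h. \tag{4.3}$$

That is, the cantilever $k$ is lighter than the fixed beam, and it carries the folded load and its own weight with no greater normal stress.

*Proof.* Let $\sigma\triangleq\sigma_f(h)$, and apply the preceding construction to $M=M_f/\sigma$. Then $w\le h$, and $w$ has a zero by Lemma 2.1. Hence (4.1) gives the strict inequality of weights. Since $M_f''=m+Kh$,

$$\sigma F=I(\hat m+K\hat h)\ge I(\hat m+K\hat w). \tag{4.4a}$$

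In Case 1 we have $k=\hat w$ and $k^2\ge F$, which completes the proof.

In Case 2 we claim that, for $0<u\le1$,

$$\sigma d_R(u)+K(Iw_{0,R})(u)\ge\tfrac4{15}K\sqrt a\;u^{5/2}Z(s/u). \tag{4.4b}$$

Here $w_{0,R}(u)=\sqrt{a|u-s|}$. For $u\ge s$, integration shows that the second term on the left equals the right side.

On $(0,s)$, the second derivative of the left side is at most $-Kh+Kw_0\le0$, in the sense of measures. The left side is therefore concave on $[0,s]$. It vanishes at $0$ and satisfies (4.4b) at $s$. On this interval the right side is the linear function $\frac25K\sqrt a\,s^{3/2}u$. This proves (4.4b).

The same estimate holds for $d_L$ and $w_{0,L}$, with $b,t$ in place of $a,s$. Adding the two and applying Lemma 2.2(b) to $s/u$ and $t/u$, we obtain

$$\sigma\hat d+KI\hat w_0\ge\tfrac4{15}K\sqrt{a+b}\;u^{5/2}=KIk_0. \tag{4.4c}$$

It now follows from (4.2b), (4.4a,c) and (4.2d) that

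$$\sigma k^2=\sigma F+\sigma\hat d\ge I\hat m+KI(\hat w-\hat w_0+k_0)\ge I\hat m+KIk.\qquad\square$$

We next compare $\mathbf P_c$ and $\mathbf P_f$ on the same span $[-1,1]$ and with the same set $H_{ad}$.

**Theorem 4.3.** Let $K=0$, $r_1<\infty$ and $r_3=\infty$, and let the downward load $m$ have a bounded density supported in $[0,1]$. Let $k^*\triangleq\sqrt{M_c/r_1}$ be the cantilever of uniform strength, and suppose that

$$\beta>k^*(1),\qquad \gamma\ge\sqrt{\|m\|_\infty/(2r_1)},\qquad r_2\ge\sqrt{2r_1\|m\|_\infty}. \tag{4.5}$$

Then, for all sufficiently small $\alpha$, the optimal values of $\mathbf P_c$ and $\mathbf P_f$ both lie in $[f(k^*),f(k^*)+2\alpha]$. As $\alpha\to0$, the global minimizers of both problems converge uniformly to $k^*$.

*Proof.* A design feasible for $\mathbf P_c$ satisfies $h\ge k^*$. A design feasible for $\mathbf P_f$ satisfies $h\ge\sqrt{|M_f|/r_1}$, and $\hat M_f-2M_f(0)=M_c$ on $[0,1]$. By Theorem 4.1, both optimal values are at least $f(k^*)$.

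Integrating $((M_c')^2)'=2mM_c'$ gives $(M_c')^2\le2\|m\|_\infty M_c$. Hence (4.5) implies $\operatorname{Lip}k^*\le\gamma$ and $M_c'\le r_2k^*$. It follows that $h\triangleq k^*+\alpha$ is feasible for $\mathbf P_c$ when $\alpha$ is small.

Let $g=g(h)$. Taking $p=g$ in (2.2b), we get

$$\frac1{\alpha^3}\int_{-1}^0g^2\le\int_{-1}^1\frac{M_c\,g}{h^3}\le r_1\|g\|_\infty\int_{\{k^*>0\}}\frac{dx}{k^*+\alpha}.$$

The last integral is $o(1/\alpha)$ by dominated convergence. Since all norms on the affine functions are equivalent, $\|g\|_\infty+|g'|=o(\alpha^2)$. Therefore $|M_f|\le r_1h^2$ and $|M_f'|\le r_2h$ for small $\alpha$, so $h$ is also feasible for $\mathbf P_f$. This proves the upper bound.

Now take minimizers $h_\alpha$ of $\mathbf P_f$ along a sequence $\alpha\to0$. They are bounded and equicontinuous, and $g(h_\alpha)$ is bounded because $|M_f|\le r_1\beta^2$. Any accumulation point $(h,g)$ satisfies $h\ge\sqrt{|M_c-g|/r_1}$ and $f(h)=f(k^*)$. Thus $M_c-g$ gives equality in (1.1).

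This function is continuously differentiable and is not affine on $[0,1]$. By Theorem 4.1 it vanishes on $[-1,0]$. Hence $g=0$ and $h=k^*$. For $\mathbf P_c$ the same argument applies with $g=0$ throughout. $\square$

## 5. EXAMPLES

We begin with the data of the numerical experiment in [9]: span 50 in, width 5 in, $E=10^7$ psi, $\alpha=1$ in, $\beta=5$ in, $\gamma=0.15$, stress bounds 30,000 and 15,000 psi, and deflection bound 0.1 in. We concentrate the total load of 15,000 lb at midspan.

In these units the minimizer of $\mathbf Q$ is the wedge $k(u)=k(0)+\gamma u$, $0\le u\le25$, whose tip deflection is 0.1 in. With $\rho=k(25)/k(0)$, this condition reads

$$\ln\rho+\frac2\rho-\frac1{2\rho^2}-\frac32=\frac3{32}, \tag{5.1}$$

so that $\rho\approx2.196$. The depth and stress constraints are slack.

To check optimality, let $\omega=u^2/k^4$ and let $\bar\omega$ be its mean. The function $\omega$ is unimodal, $\omega(0)=0$, and $\omega(25)/\bar\omega=3/\rho>1$. So $\omega-\bar\omega$ changes sign once, from negative to positive. If $k+v$ is feasible, then $v$ is nonincreasing, and convexity of $Y_c$ gives $\int\omega v\ge0$. Hence $\bar\omega\int v\ge\int\omega v\ge0$.

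By Theorem 3.3, the global minimizer of $\mathbf P_f$ is piecewise affine. Its depth is about 3.44 in at the walls and at midspan, and about 1.57 in at the quarter points. Its cost is about 125.2. For the load spread over 10 in, which Theorem 3.3 does not cover, the cost computed in [9] is 124.05.

The remaining examples show the limits of our results. In them $\ell=1$, $K=0$, $r_1=1$ and $r_2=r_3=\infty$. For affine $g$, let $J(g)\triangleq\int_{-1}^1\sqrt{|M_c-g|}$. Every $h$ feasible for $\mathbf P_f$ satisfies $f(h)\ge J(g(h))$.

**Lemma 5.1.** Let $B$ be a closed ball of affine functions such that $\min_BJ+2\alpha<\min_{\partial B}J$. For sufficiently large $\beta$ and $\gamma$, $\mathbf P_f$ has a local minimizer whose weight lies in $[\min_BJ,\ \min_BJ+2\alpha]$.

*Proof.* Let $h_g\triangleq((M_c-g)^2+\alpha^4)^{1/4}$, so that $J(g)\le f(h_g)\le J(g)+2\alpha$. The minimum of $f(h_g)$ over $B$ is attained at an interior point $g$. The vanishing of the gradient there is exactly (2.2b), so $g(h_g)=g$. Hence $h_g$ is feasible for large $\beta,\gamma$.

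Minimize the weight over the compact set of feasible $h$ with $g(h)\in B$. The minimum lies in the stated interval, so a minimizer has $g(h)\notin\partial B$. It is therefore a local minimizer of $\mathbf P_f$. $\square$

Taking a large ball, we see that the optimal value is at most $\min J+2\alpha$ for large $\beta,\gamma$.

**Example 5.2. (Local minimizers that are not global)** For $m=\delta_0$, Theorem 4.1 shows that $J$ has exactly three global minimizers. Let $B$ be a ball about the one for which $M_c-g$ is even, small enough to exclude the other two.

Replace $m$ by the unit load spread uniformly over $[0,\eta]$. For small $\eta$ we still have $\min_BJ<\min_{\partial B}J$, while Theorem 4.1 now gives $J(0)<\min_BJ$. By Lemma 5.1, for small $\alpha$ and large $\beta,\gamma$, the problem $\mathbf P_f$ has a local minimizer that is not global.

**Example 5.3. (Loss of symmetry)** Symmetric design problems need not have symmetric solutions; see [2, 13] for topology optimization. The same is true of $\mathbf P_f$, so the symmetry in Theorem 3.3 is not automatic.

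Let $m=\delta_{-3/8}+2\delta_0+\delta_{3/8}$. The possible moments are

$$|x|+(|x|-\tfrac38)_+-c+c'x,$$

and $c'=0$ when $h$ is even. For $c'=0$ it suffices to consider $0\le c\le13/8$, where

$$\frac{dJ}{dc}=2\sqrt c-\sqrt{|c-3/8|}-\sqrt{13/8-c}\,.$$

This derivative is negative at $0$ and positive at $13/8$. Its zeros are $(4+\sqrt{7/2})/16$, $2/5$ and $1/2$, at which $J\approx1.23757$, $1.23856$ and $1.23744$. Hence every symmetric feasible design weighs at least $7/(4\sqrt2)>1.23743$.

For $c=0.44$ and $c'=0.2$, integration over the four affine pieces gives $J<1.23737$. Thus, for $\alpha\le10^{-5}$ and large $\beta,\gamma$, no global minimizer is symmetric.

**Example 5.4. (Other cross sections)** Suppose that a section resisting the moment $M$ weighs $|M|^\nu$ per unit length. Then $\nu=1/2$ for our beams, $\nu=2/3$ for circular sections, and $\nu=1$ for beams of constant depth and variable width. Under a concentrated load at midspan, the moment $\frac P4(2|x|-1)$ costs $2^{1-2\nu}$ times as much as the cantilever moment. Hence (1.1) fails if the exponent $1/2$ is replaced by any larger one.

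## 6. CONCLUSION

For rectangular beams of constant width, we have found two settings in which the second support saves no material.

The first is a concentrated load without self-weight, with all the constraints of (2.3), provided that the depth bounds of the cantilever are doubled. For a load at midspan, this reduces the fixed beam problem exactly to a convex problem. The second is an arbitrary downward load on one half of the span, with self-weight, when only the normal stress is constrained.

We have not determined whether Theorem 3.2 extends to $K>0$, or whether the cantilever in Theorem 4.2 can always be made to satisfy the slope bound of the fixed beam.

## APPENDIX: PROOF OF LEMMA 2.2

In both parts we may assume that $s\le t$. Let $r\triangleq\sqrt{b/a}\in(0,1]$, so that $s=r^2t$.

*Part (a).* Write $\varepsilon=\varepsilon(s,t)$ and $\theta=\theta(\varepsilon)$. We must show that

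$$G(s)+r\theta G(t)\ge\sqrt{1+r^2}. \tag{A.1}$$

Suppose first that $r\le1/5$. We have $G(s)\ge1-\frac32s\ge1-\frac32r^2$, and $\theta G(t)\ge29/(44\sqrt2)>2/5$. So the left side of (A.1) exceeds

$$1-\tfrac32r^2+\tfrac25r\ge1+\tfrac12r^2\ge\sqrt{1+r^2}.$$

Now let $r>1/5$, and put $p\triangleq1-2s$ and $q\triangleq2t-1$. Then

$$p+r^2q=1-r^2,\qquad (1+q^2)\varepsilon=p^2+q^2. \tag{A.2a}$$

Let $\Gamma(z)\triangleq\frac12[(1+z)^{3/2}+(1-z)^{3/2}]$, so that $\sqrt2\,G(s)=\Gamma(p)$ and $\sqrt2\,G(t)=\Gamma(q)$. From $\Gamma''\ge3/4$ and $\sqrt{1\pm z}\le1\pm z/2$ we get

$$1+\tfrac38z^2\le\Gamma(z)\le1+\tfrac12z^2,\qquad |z|\le1. \tag{A.2b}$$

By (A.2a,b), $\varepsilon\Gamma(q)\le p^2+q^2-\frac12\varepsilon q^2$. Therefore

$$(1-\theta)\Gamma(q)\le\frac{p^2+q^2}4-\frac{\varepsilon q^2}8+\frac{\varepsilon(p^2+q^2)}{11}\le\frac{p^2+q^2}4+\frac{\varepsilon p^2}{11}.$$

It follows that

$$\Gamma(p)+r\theta\,\Gamma(q)\ge1+r+\tfrac18(\xi p^2+rq^2),\qquad \xi\triangleq3-2r-\tfrac8{11}r\varepsilon>3(1-r). \tag{A.2c}$$

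For $r=1$ this proves (A.1), with equality only if $p=q=0$. For $r<1$ we have

$$\sqrt{2(1+r^2)}<1+r+\frac{(1-r)^2}{2(1+r)},$$

so strict inequality in (A.1) will follow from

$$\xi p^2+rq^2\ge\frac{4(1-r)^2}{1+r}. \tag{A.3}$$

By (A.2a) and the Cauchy-Schwarz inequality, $(1-r^2)^2\le(\xi p^2+rq^2)(\xi^{-1}+r^3)$. Hence (A.3) holds whenever $\xi N(r)\ge4$, where $N(r)\triangleq1+3r+3r^2-3r^3>0$. We distinguish three cases.

(i) Let $1/5<r\le1/2$. Then $\xi N(r)\ge3(1-r)N(r)=3(1+2r-6r^3+3r^4)$. This polynomial is concave on $[0,1]$, and it exceeds $4$ at $r=1/5$ and at $r=1/2$.

(ii) Let $r>1/2$ and $\frac8{11}r\varepsilon\le1-r$. Then $\xi\ge2-r$, and

$$(2-r)N(r)-4=(1-r)(-2+3r+6r^2-3r^3)\ge(1-r)(-2+3r+3r^2)\ge0.$$

(iii) Let $r>1/2$ and $\frac8{11}r\varepsilon>1-r$. Then $p^2+q^2\ge\varepsilon>11(1-r)/(8r)$, and we obtain (A.3) directly:

$$\xi p^2+rq^2\ge\min\{3(1-r),\,r\}\,\frac{11(1-r)}{8r}\ge\frac{4(1-r)^2}{1+r}.$$

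The last step uses $33/(8r)>4$ and $4(1-r)/(1+r)\le4/3<11/8$. This proves part (a).

*Part (b).* We first show that, for all $z\ge0$,

$$Z(z)\ge\tfrac34,\qquad Z(z)\ge1-\tfrac58\sqrt z,\qquad Z(z)\ge\tfrac14+\tfrac58\sqrt z. \tag{A.4}$$

On $(0,1/2]$ we have $Z''=\frac{15}4(\sqrt{1-z}-\sqrt z)+\frac{15}8z^{-1/2}>0$. Also

$$Z(1/4)=\tfrac9{32}(1+\sqrt3)>0.768,\qquad |Z'(1/4)|=\tfrac1{16}(15\sqrt3-25)<0.062.$$

The tangent line at $1/4$ therefore gives $Z>3/4$ on $[0,1/2]$. On $[1/2,1]$,

$$Z=(1-z)G(z)+\tfrac32z^{3/2}\ge2^{-1/2}(1+z/2)>\tfrac34,$$

and for $z\ge1$ the first bound is evident.

The second bound is clear for $z\ge1$. For $z\le1$ we have $(1-z)^{5/2}\ge(1-z)(1-\frac32z)$, and so

$$Z\ge1-\tfrac52z(1-\sqrt z)\ge1-\tfrac58\sqrt z .$$

The third bound follows from the first when $\sqrt z\le4/5$. When $\sqrt z\ge4/5$ it follows from $Z\ge\frac32z^{3/2}\ge\frac{24}{25}\sqrt z$.

If $r\ge1/2$, the first bound in (A.4) gives

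$$Z(s)+rZ(t)\ge\tfrac34(1+r)\ge\sqrt{1+r^2},$$

because $7r^2-18r+7\le0$ on $[1/2,1]$. If $r\le1/2$, the other two bounds and $\sqrt s=r\sqrt t$ give

$$Z(s)+rZ(t)\ge1+\tfrac14r\ge1+\tfrac12r^2\ge\sqrt{1+r^2}.$$

Multiplying by $\sqrt a$ yields (2.5b). $\square$
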